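# Counting Triangles using Randomized Trace Estimation: A Proof by Integration by Parts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avron's algorithm TraceTriangle estimates the number of triangles in an $n$-vertex graph by averaging $\lceil\gamma\ln^2 n\rceil$ Gaussian quadratic forms. His main theorem says that this gives an $(\epsilon,\delta)$-approximation on graphs of triangle sparsity at most $C\ln n$, where $C\ge1$. We give a short, self-contained proof, with $\gamma=(8C^2\epsilon^{-2}+4C\epsilon^{-1})\log_2(2/\delta)$ for all $\epsilon>0$ and $0<\delta<1$. For $\epsilon\le1$ this is smaller than the original value $20C^2\epsilon^{-2}\ln(4/\delta)$. One integration by parts expresses a moment of the error for a matrix through the estimate for its square. For the worst matrix in the Frobenius unit ball, the moment therefore bounds itself. The proof needs no rotation to an eigenbasis, moment generating function, decoupling or induction, and it treats both tails at once.

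**Categories and Subject Descriptors:** G.2.1 [**Combinatorics**]: Counting problems; G.3 [**Probability and Statistics**]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Triangles, Trace estimation

## 1. INTRODUCTION

Triangle counts measure how clustered a network is, and on large networks one often settles for an estimate. If $A$ is the adjacency matrix, then $\operatorname{trace}(A^3)$ counts closed walks of length three, six for each triangle. Avron's algorithm [1] estimates this trace by averaging $z^TA^3z$ over random vectors $z$, which takes only sparse matrix-vector products.

The difficult part of its analysis is to show that the number of samples grows like $\log(1/\delta)$, where $\delta$ is the failure probability. Chebyshev's inequality gives only $1/\delta$. The usual proofs therefore set the variance aside, diagonalize the matrix, and estimate a moment generating function.

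In this paper we show that one can keep the variance calculation and change the exponent. Let $G_M(B)$ be the Gaussian estimate of the trace of a symmetric matrix $B$ from $M$ samples, and let $R(B)$ be its error. For every integer $p\ge2$,

$$\mathrm E\,R(B)^p=\frac{2(p-1)}{M}\,\mathrm E\big[G_M(B^2)\,R(B)^{p-2}\big].$$

At $p=2$ this is the familiar variance $2\|B\|_F^2/M$. For larger even $p$, we apply it to the matrix in the Frobenius unit ball whose error has the largest $p$th moment. The square of that matrix is also in the ball, so its moment is no larger. The inequalities of Hölder and Markov then finish the proof.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $n$ | A simple undirected graph and its number of vertices. |
| $\triangle(G)$ | Its number of triangles. |
| $A$; $\lambda_1,\dots,\lambda_n$ | Its adjacency matrix and the eigenvalues of that matrix. |
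| $B$, $X$ | Real symmetric $n\times n$ matrices. |
| $\lVert B\rVert_F$ | The Frobenius norm, $\sqrt{\operatorname{trace}(B^2)}$. |

## 2. RELATED WORK

### 2.1 Numerical trace estimation

Avron's proof [1] builds on his work with Toledo on semidefinite matrices [2]. It separates the positive and negative eigenvalues, expands a moment generating function in elementary symmetric polynomials, and combines four tail bounds. Roosta-Khorasani and Ascher [9] shortened and sharpened the semidefinite analysis.

The simplest earlier proof we know for indefinite matrices is that of Cortinovis and Kressner [4, Lemma 4 and Theorem 5], which follows the method of Laurent and Massart [7]. Even when reduced to what Avron's theorem needs, it has five steps:

1. Diagonalize, and use rotation invariance to obtain independent $\chi^2$ variables.
2. Compute their moment generating function.
3. Bound $-t-\frac12\ln(1-2t)$ for both signs of $t$.
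4. Apply Chernoff's method, choosing its parameter within the range where that bound holds.
5. Apply the result to the negated matrix and take a union bound.

Our proof replaces these steps by one polynomial identity and the inequalities of Hölder and Markov. It gives up a constant factor: for error $\eta\|B\|_F$, their result shows that $(4\eta^{-2}+4\eta^{-1})\ln(2/\delta)$ samples suffice. Lemma 2 below asks for less than three times that number.

The theorem also follows, up to constants, from the Hanson–Wright inequality, but that inequality contains the whole difficulty. Its proofs by Rudelson and Vershynin [11], Ziemann [14] and Skórski [12] all reduce to a Gaussian form and then use its moment generating function.

### 2.2 Moment methods

The ideas we combine have precedents. Gaussian integration by parts is Stein's identity [13], and Lemma 1 is an elementary case of a standard formula on Wiener chaos; see Nourdin and Peccati [8]. Chatterjee [3] obtains moment bounds from a discrete version of the identity and Hölder's inequality. Lemma 3 is an instance of his calculation.

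The closest argument is that of Diakonikolas, Kane and Nelson [5, Theorem 5.1] for random signs. They also pass from a matrix to its square, using symmetrization and Khintchine's inequality, and then induct on the order of the moment. Bounding a moment in terms of itself is a device of Rudelson [10], used for quadratic forms together with decoupling in [6].

Our contribution is to combine the exact identity with the choice of a worst matrix, which removes the symmetrization, Khintchine's inequality and the induction. We have not seen this combination elsewhere. We do not claim that the resulting tail bounds are new.

## 3. ALGORITHM

We recall the algorithm, state the theorem, and then prove it. As in [1], the cost bounds assume $|E|\ge|V|$ and charge unit cost for an arithmetic operation or a random number.

> **Algorithm 1.** TraceTriangle$_{\mathrm N}$ [1], with parameter $\gamma$.
>
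> 1. Set $M=\lceil\gamma\ln^2n\rceil$ and $s=0$.
> 2. For $i=1,\dots,M$: draw $z_i\in\mathbb R^n$ with independent standard normal entries, compute $y=Az_i$, and add $y^TAy$ to $s$.
> 3. Return $\Delta=s/(6M)$.

**DEFINITION 1** ([1]). *The* eigenvalue triangle sparsity *of $G$ is*

$$\rho(G)=\frac{\sum_{j=1}^n|\lambda_j|^3}{6\triangle(G)},$$

*taken to be infinite when $G$ is triangle-free.*

**THEOREM 1.** *Let $\epsilon>0$, $0<\delta<1$ and $C\ge1$. Run Algorithm 1 with*

$$\gamma\ \ge\ \gamma_0:=\left(\frac{8C^2}{\epsilon^2}+\frac{4C}{\epsilon}\right)\log_2\frac2\delta$$

*on a graph satisfying $\rho(G)\le C\ln n$. Then, with probability at least $1-\delta$,*

$$(1-\epsilon)\triangle(G)\le\Delta\le(1+\epsilon)\triangle(G).$$

*For fixed $\gamma$ and $|E|\ge|V|$, the algorithm takes $\Theta(|E|\log^2|V|)$ time and $\Theta(|V|)$ space beyond the storage of the graph.*

For $\epsilon\le C$, and in particular for every $\epsilon\le1$, we have

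$$\gamma_0\le12\,C^2\epsilon^{-2}\log_2(2/\delta)<20\,C^2\epsilon^{-2}\ln(4/\delta),$$

since $12/\ln2<18$. The right side is the value used in [1]. Thus we recover [1, Theorem 1], including its explicit constant and the growth rate $\gamma=O(\epsilon^{-2}C^2\log(1/\delta))$. As usual, this rate refers to bounded $\epsilon$ and to $\delta$ bounded away from $1$. Remark 2 shows that it cannot hold uniformly over unbounded $\epsilon$.

We turn to the trace estimator.

**DEFINITION 2.** *Let $z_1,\dots,z_M$ be independent standard normal vectors in $\mathbb R^n$. The* Gaussian trace estimator *of $B$ and its* error *are*

$$G_M(B)=\frac1M\sum_{i=1}^M z_i^TBz_i,\qquad R(B)=G_M(B)-\operatorname{trace}(B).$$

*The same vectors are used for every matrix.*

**LEMMA 1.** *For every symmetric $B$ and every integer $p\ge2$,*

$$\mathrm E\,R(B)^p=\frac{2(p-1)}{M}\,\mathrm E\big[G_M(B^2)\,R(B)^{p-2}\big].$$

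PROOF. For a standard normal variable $g$ and a polynomial $f$, integration by parts gives $\mathrm E[gf(g)]=\mathrm E f'(g)$. Let $h=R(B)^{p-1}$. Apply this rule to $(Bz_i)_k\,h$ as a function of the $k$th entry of $z_i$, and sum over $k$:

$$\mathrm E\big[(z_i^TBz_i-\operatorname{trace}(B))\,h\big]=\mathrm E\big[(Bz_i)^T\nabla_{z_i}h\big].$$

Substitute $\nabla_{z_i}h=\frac{2(p-1)}{M}R(B)^{p-2}Bz_i$ and average over $i$. □

**LEMMA 2.** *Let $\eta>0$, $0<\delta<1$ and $M\ge(8\eta^{-2}+4\eta^{-1})\log_2(2/\delta)$. Then every symmetric $B$ satisfies*

$$\Pr\big(|R(B)|>\eta\|B\|_F\big)\le\delta.$$

PROOF. Let $p$ be the least even integer with $p\ge\log_2(1/\delta)$, so that $1\le p-1\le\log_2(2/\delta)$. Let $X$ maximize the polynomial $\mathrm E\,R(X)^p$ over the compact set of symmetric matrices with $\|X\|_F\le1$. Write the maximum as $m^p$, with $m\ge0$.

Since $\|X^2\|_F\le\|X\|_F^2\le1$, we also have $\mathrm E\,R(X^2)^p\le m^p$. Since $\operatorname{trace}(X^2)\le1$, we have $G_M(X^2)\le1+|R(X^2)|$. Lemma 1 and Hölder's inequality now give

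$$m^p\le\frac{2(p-1)}M\,\mathrm E\big[(1+|R(X^2)|)\,R(X)^{p-2}\big]\le\frac{2(p-1)}M\,(1+m)\,m^{p-2}.$$

This forces $m\le\eta/2$, for otherwise

$$M\le2(p-1)(m^{-2}+m^{-1})<(p-1)(8\eta^{-2}+4\eta^{-1})\le M.$$

The case $B=0$ is trivial, so scale $B$ to have $\|B\|_F=1$. By Markov's inequality,

$$\Pr(|R(B)|>\eta)\le(m/\eta)^p\le2^{-p}\le\delta.\qquad\square$$

PROOF (of Theorem 1). Since $\rho(G)$ is finite, $G$ has a triangle, so $n\ge3$ and $\ln n>1$. Hence $M\ge\gamma_0\ln^2n$ meets the hypothesis of Lemma 2 for $\eta=\epsilon/(C\ln n)$. We have $\Delta-\triangle(G)=R(A^3)/6$ and

$$\|A^3\|_F=\Big(\sum_j\lambda_j^6\Big)^{1/2}\le\sum_j|\lambda_j|^3=6\rho(G)\triangle(G).$$

So with probability at least $1-\delta$ we have $|\Delta-\triangle(G)|\le\eta\rho(G)\triangle(G)\le\epsilon\triangle(G)$.

Each of the $\Theta(\log^2|V|)$ iterations draws one vector and computes two sparse products and an inner product, in $\Theta(|E|)$ time. Only three vectors and a running sum are stored. □

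This completes the proof. The next two remarks concern its strength and are not needed for it.

**REMARK 1.** The same argument gives the dependence on the spectral norm found in [4], in moment form. Fix $B\ne0$ and an even $p\ge2$, and put $c=2(p-1)/M$. Maximize over the symmetric $X$ with $\|X\|_F\le\|B\|_F$ and $\|X\|_2\le\|B\|_2$. This set contains $X^2/\|B\|_2$ whenever it contains $X$. We get $m^2\le c(\|B\|_F^2+m\|B\|_2)$, and therefore

$$\big(\mathrm E\,R(B)^p\big)^{1/p}\le\sqrt c\,\|B\|_F+c\,\|B\|_2.$$

**REMARK 2.** Take $C=2$. There is no constant $K$ for which a choice $0<\gamma\le K\epsilon^{-2}\ln(1/\delta)$ works for all $\epsilon>0$ and $\delta\le1/2$. To see this, let $G$ be a single triangle, so that $\rho(G)=5/3<2\ln3$. Choosing $\delta=\exp(-\epsilon^2/(K\ln^23))$ forces $M=1$. The output is then distributed as $(8g_1^2-g_2^2-g_3^2)/6$, with independent standard normal $g_j$. It exceeds $1+\epsilon$ whenever $g_1^2>1+\epsilon$ and $|g_2|,|g_3|\le1$. For large $\epsilon$ this event has probability at least $e^{-O(\epsilon)}$, which is greater than $\delta$.

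## 4. USING RADEMACHER VARIABLES

Avron's second variant, TraceTriangle$_{\mathrm R}$, draws the entries $z_{ik}$ as independent uniform signs. His sample bound for it has an extra logarithm of the rank, which was removed in [9] for semidefinite matrices and in [4] for all symmetric ones; see also [12]. Since our proof does not use rotation invariance, it covers this variant once a sign flip replaces the derivative.

In this section $H_M(B)=\frac1M\sum_iz_i^TBz_i$ is formed from sign vectors, and $R(B)=H_M(B)-\operatorname{trace}(B)$.

**LEMMA 3.** *For every symmetric $B$ with zero diagonal and every even $p\ge2$,*

$$\mathrm E\,R(B)^p\le\frac{2(p-1)}M\,\mathrm E\big[H_M(B^2)\,R(B)^{p-2}\big].$$

PROOF. Put $R=R(B)$ and $w_{ik}=z_{ik}(Bz_i)_k$. Then

$$R=\frac1M\sum_{i,k}w_{ik},\qquad H_M(B^2)=\frac1M\sum_{i,k}w_{ik}^2.$$

Fix $i,k$ and write $w=w_{ik}$. Flipping $z_{ik}$ preserves the distribution, sends $w$ to $-w$, and exchanges $R$ with $R'=R-4w/M$. By convexity, the average of $t^{p-2}$ between $R'$ and $R$ is at most the mean of its values at the two endpoints. Hence

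$$\begin{aligned}
\mathrm E[wR^{p-1}]&=\tfrac12\,\mathrm E\big[w\,(R^{p-1}-R'^{\,p-1})\big]\\
&\le\frac{p-1}M\,\mathrm E\big[w^2(R^{p-2}+R'^{\,p-2})\big]=\frac{2(p-1)}M\,\mathrm E[w^2R^{p-2}].
\end{aligned}$$

Sum over $i,k$ and divide by $M$. □

Deleting the diagonal of $X$ leaves $R(X)$ unchanged and does not increase $\|X\|_F$. The maximizer in the proof of Lemma 2 can therefore be chosen with zero diagonal, and that proof applies with Lemma 3 in place of Lemma 1. It follows that Theorem 1 holds for TraceTriangle$_{\mathrm R}$ with the same $\gamma_0$.

## 5. CONCLUSIONS

The guarantee for TraceTriangle follows from two facts: integration by parts turns a matrix into its square, and the Frobenius unit ball is closed under squaring. From them we obtained:

- A self-contained proof of Avron's main theorem, with fewer samples than originally required when $\epsilon\le1$.
- The same guarantee for sign vectors, by replacing one lemma.
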